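# Adaptive SGD with memory: a factor-two limit on stochastic acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratic problems with power-law spectrum, gradient descent converges as $T^{-\zeta}$ and the best predefined schedule as $T^{-2\zeta}$. Conjugate Gradients, which uses bounded memory but adaptive coefficients, converges as $T^{-(2+\nu)\zeta}$. We prove that this last gain cannot survive mini-batch noise. Consider any algorithm that stores $M$ auxiliary vectors and chooses its update coefficients as arbitrary functions of all labels, predictions and inner products seen so far. On Gaussian data in the signal-dominated phase, its loss after $T$ steps is at least $(T^{2+\varepsilon}M^{C\nu})^{-\zeta}$ with probability tending to one, where $C$ is an absolute constant. This holds even with exact arithmetic, a known spectrum and polynomially large batches. With such batches the loss $(T^2M^\nu)^{-\zeta}$ is attainable up to logarithms, so the exponent $2\zeta$ can be exceeded exactly when the memory grows as a power of $T$. The proof removes spectral scales one at a time, using a lazy sampling procedure to control the correlation between the coefficients and the noise.

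## 1 Introduction

Least-squares problems with power-law spectra are a standard model for training kernel methods and wide networks. Two exponents describe such a problem. The Hessian eigenvalues decay as $k^{-\nu}$, and the eigenvalues below $\lambda$ carry a part of the initial loss of order $\lambda^\zeta$.

With exact gradients there are three classical rates. Gradient descent has loss exponent $\zeta$. Heavy Ball (HB) with a Jacobi schedule has exponent $2\zeta$, the worst-case optimum for predefined coefficients. Conjugate Gradients (CG) computes its coefficients from inner products and has exponent $(2+\nu)\zeta$ (Nemirovskiy & Polyak, 1984; Brakhage, 1987; Velikanov & Yarotsky, 2024).

Yarotsky & Velikanov (2024) asked how much acceleration remains under mini-batch noise. They introduced *memory-$M$ algorithms*, which update the parameters and $M$ auxiliary vectors by linear combinations. They proved that stationary algorithms of this kind do not improve the exponent, proposed a schedule with heuristic exponent $\zeta(2-1/\nu)$, and left the effect of larger memory open. Later constructions approach $2\zeta$ in part of the phase diagram (Yarotsky, 2025).

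It is tempting to regard $2\zeta$ as the limit, but the classical lower bound concerns coefficients fixed in advance. For $\nu>2$ there appears to be room for much more. Only about $T^{2/\nu}$ eigenvalues exceed $T^{-2}$, far fewer than the number of steps, and CG exploits this with a few vectors. We show that no stochastic counterpart of CG can do so.

**Our contributions.**

1. **A barrier for all adaptive coefficient rules.** With memory $M=T^{o(1)}$, the loss exponent is at most $2\zeta$ (Theorem 1). The bound holds for each individual problem under i.i.d. Gaussian sampling, with no approximation of the noise.
2. **The role of memory.** With polynomial batches and $M=T^\kappa$, the best exponent is $\zeta(2+\Theta(\kappa\nu))$ (Theorem 1 and Proposition 1). Memory proportional to $T$ restores the CG exponent.
3. **Removal of spectral scales.** We prove that, below the spectral scale $T^{-2-\varepsilon}$, an entire adaptive run with small memory acts as one polynomial of bounded degree (Theorem 2). The same result limits full-batch methods with random round-off errors.

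## 2 The setting

Inputs are $\mathbf x\sim\mathcal N(0,\mathbf H)$ in a Hilbert space, and labels are $y=\langle\mathbf x,\mathbf w_*\rangle$. The loss is $L(\mathbf w)=\frac12\|\mathbf H^{1/2}\Delta\mathbf w\|^2$, where $\Delta\mathbf w=\mathbf w-\mathbf w_*$. We work in the eigenbasis of $\mathbf H$ and put $\mathbf f=\mathbf H^{1/2}\mathbf w_*$. Only $\mathbf f$ needs to have finite norm. We assume

$$\lambda_k=\Lambda k^{-\nu}\big(1+O(k^{-\gamma})\big),\qquad \sum_{k:\lambda_k<\lambda}f_k^2=Q\lambda^\zeta(1+o(1)),\tag{1}$$

with $\nu>1$, $0<\gamma\le1$ and $0<\zeta\le2-1/\nu$. This is the signal-dominated phase of Yarotsky & Velikanov (2024), including its boundary. The explicit remainder prevents the eigenvalues from gathering into a few clusters.

**Adaptive memory-$M$ algorithms.** Such an algorithm stores vectors $\mathbf w,\mathbf u^{(1)},\dots,\mathbf u^{(M)}$, initially zero. Each step has three parts.

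1. A fresh batch $B=\{\mathbf x_i\}$ is drawn. The algorithm sees the labels $y_i$ and the predictions $\langle\mathbf x_i,\mathbf v\rangle$ of every stored vector $\mathbf v$.
2. It chooses scalars $r_i$, forms $\mathbf g=\sum_ir_i\mathbf x_i$, and sees $\|\mathbf g\|^2$.
3. It replaces the stored vectors by linear combinations of them and $\mathbf g$.

All choices are arbitrary measurable functions of the past observations and private randomness. They may depend on the horizon $T$ and on all the numbers $\lambda_k,f_k$. Scalar memory and computation are unlimited and exact.

The choice $r_i=(\langle\mathbf x_i,\mathbf w+\mathbf a^T\mathbf u\rangle-y_i)/|B|$ gives the memory-$M$ algorithms of Yarotsky & Velikanov (2024), with any schedule. The algorithm also knows the Gram matrix of its vectors. The class therefore contains loss-based step sizes and restarts, as well as versions of CG, Anderson acceleration and L-BFGS that use fresh batches. A method that reuses a batch can be simulated by storing it, which only changes constants when $|B|$ is bounded. Coordinatewise operations, as in Adam, are outside the class.

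**Notation.** Matrix norms are Frobenius norms unless marked otherwise. Asymptotic statements refer to $T\to\infty$ and are uniform over algorithms. Constants may depend on the problem and on fixed parameters, unless called absolute.

## 3 The factor-two barrier

**Theorem 1 (Appendix E).** There is an absolute constant $C_0$ with the following property. Assume (1) and fix $A,\varepsilon>0$. Every adaptive memory-$M$ algorithm with $1\le M\le T^A$ and $|B|\le T^A$ satisfies, with probability $1-o(1)$,

$$L(\mathbf w_T)\ge\big(T^{2+\varepsilon}M^{C_0\nu}\big)^{-\zeta}.\tag{2}$$

The mean loss obeys the same bound up to a factor $1-o(1)$. A standard deflation argument shows that the exponent of $T$ is sharp and that a power of $M$ must appear.

**Proposition 1 (Appendix F).** There are constants $A,C$ such that, for large $T$ and $C\le M\le T/C$, some adaptive memory-$M$ algorithm with $|B|=\lceil T^A\rceil$ satisfies

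$$L(\mathbf w_T)\le C\big(T^2M^\nu/\log^2T\big)^{-\zeta}$$

with probability at least $0.9$.

For adaptive coefficients we obtain the following picture.

| Gradients | Memory | Loss exponent |
|---|---|---|
| exact | bounded | $(2+\nu)\zeta$, attained by CG |
| polynomial batches | large constant, or $T^{o(1)}$ | optimum equals $2\zeta$ |
| polynomial batches | $T^\kappa$, $0<\kappa\le1$ | optimum between $(2+\kappa\nu)\zeta$ and $(2+C_0\kappa\nu)\zeta$ |

At a fixed batch size, the number of samples gives a second constraint.

**Corollary 1 (Appendix E).** If $|B|$ is bounded and $M=T^{o(1)}$, then for every $\varepsilon>0$ we have $L(\mathbf w_T)\ge T^{-\zeta\min(2,\nu)-\varepsilon}$ with probability $1-o(1)$.

For $\zeta\le\max(1/\nu,1-1/\nu)$, this is the exponent approached by the predefined infinite-memory algorithms of Yarotsky (2025).

## 4 Polynomial machines

**The difficulty.** With predefined coefficients, the mean residual is a polynomial in $\mathbf H$ applied to $\mathbf w_*$, and sampling noise only adds to the loss. Adaptive coefficients are correlated with the noise and can put it to use. For example, consider $n$ modes and an algorithm that can evaluate inner products with $\Delta\mathbf w$ in the metric $\mathbf H^{-1}$. By projecting along each sample, it would reduce its mean squared error in that metric by a factor $1-1/n$ per step. It would need no memory, whatever the condition number. A proof must therefore track what the algorithm can observe.

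**Definition.** Let $I$ be a finite set of modes. For a matrix $Y$ with rows indexed by $I$ and a matrix polynomial $P(\lambda)=\sum_a\lambda^aP_a$, write

$$Y\star P=\sum_a\mathbf H^aYP_a,\qquad \mathfrak m_d(Y)=(Y^T\mathbf H^aY)_{0\le a\le d}.$$

A *machine of degree $d$* has a state $Z_t\in\mathbb R^{I\times\bar M}$ and a controller with unlimited scalar memory. It starts from $Z_0=z+\Xi_0$, with $z$ deterministic. In round $t$ it draws $N_t$ *probes* $X_t\in\mathbb R^{I\times N_t}$. The controller sees the *moments* $\mathfrak m_d([Z_{t-1},X_t])$ and chooses $P_t$ of degree at most $d$. Then

$$Z_t=[Z_{t-1},X_t]\star P_t+\Xi_t.\tag{3}$$

All $X_t$ and $\Xi_t$ are independent standard Gaussian matrices. The numbers $N_t$ are chosen before the run. The controller knows $z$ and the spectrum, and may randomize.

Fix a lower cutoff $\underline\mu$ and write $I(\mu)=\{k:\underline\mu<\lambda_k\le\mu\}$. Put $c_0=1/C_0$. This small absolute constant is chosen in Appendix C. For a fixed $\beta\in(0,1)$, define

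$$m=\bar M^{C_0}T^\beta,\qquad\mu_0=\Lambda m^{-\nu},\qquad\mu_*=\mu_0(2T)^{-2-\beta}.\tag{4}$$

We always assume that $\underline\mu\le\mu_*/2$, and that $\bar M$ and $1/\underline\mu$ are at most fixed powers of $T$. A run is *bounded* if $\max_t\|Z_t\|$ is at most a fixed power of $T$.

Although SGD stores its vectors exactly, sampling noise lets us introduce the errors $\Xi_t$ without noticeably changing its law.

**Lemma 1 (Appendix E).** Consider an adaptive memory-$M$ algorithm with polynomial batch size. Let $\mathbf e$ be the restriction of $\mathbf H^{1/2}\Delta\mathbf w_T$ to $I(\mu_0)$. There is a machine on $I(\mu_0)$ with $\bar M=M+2$, degree 3, $T$ rounds and one probe per round, for which all columns of $\mathbf Hz$ are multiples of $\mathbf f$. It can be coupled with the algorithm so that, with probability $1-o(1)$, its run is bounded and

$$\|\mathbf HZ_Ts-\mathbf e\|\le\underline\mu\,\|\mathbf e\|\quad\text{for some }s\in\mathbb R^{\bar M}.$$

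Our main structural result says that the low modes experience the whole run as a single round.

**Theorem 2 (Appendix D).** Consider a machine on $I(\mu_0)$ with fixed degree, $T$ rounds and at most one probe per round. Suppose its run is bounded with probability $1-o(1)$. Then there are a constant $d_*$ and a coupling with a standard Gaussian matrix $G$ having $\lfloor m^{c_0}\rfloor$ columns such that, with probability $1-o(1)$,

$$Z_T=[z,G]\star P\quad\text{on the rows }I(\mu_*)$$

for some random matrix polynomial $P$ of degree at most $d_*$.

Reading $\Xi_t$ as round-off gives a full-batch consequence.

**Corollary 2 (Appendix E).** Fix $A\ge3$ and $\varepsilon>0$, and restrict the problem to the modes with $\lambda_k>T^{-A}$. Let a method store $T^{o(1)}$ vectors, initially zeros and the normalized vector $\mathbf H\mathbf w_*$. In each iteration it multiplies them by $\mathbf H$ exactly, sees all inner products, and stores linear combinations of norm at most one. Suppose that, initially and after each iteration, every stored coordinate receives an independent $\mathcal N(0,T^{-2A})$ error. With probability $1-o(1)$, every $\mathbf w$ in the span stored after $T$ iterations has $L(\mathbf w)\ge T^{-2\zeta-\varepsilon}$.

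## 5 Removing one spectral scale

Choose constants $h=\lceil8/\beta\rceil$ and $J\in\mathbb N$ with $(h+1)/J<\beta c_0$ and $3/J<\beta\gamma/4$. Put

$$\ell=\lceil T^{1/J}\rceil,\qquad R=\ell^{2+\beta},\qquad\mu_j=\mu_0R^{-j}.$$

For large $T$ we have $R\le m^{\gamma/4}$ and $\mu_J\ge\mu_*$.

We will replace each window of $\ell$ rounds on $I(\mu_j)$ by one round on $I(\mu_{j+1})$. The new controller simulates the removed rows in its scalar memory. After $J$ such steps, one round remains. We must prevent both the degree and the number of probes from growing by a factor $\ell$ at each step.

**The degree.** A window has far fewer noise columns than there are removed rows. Hence no choice of coefficients can hide a large polynomial.

**Lemma 2 (Appendix B).** Fix $d,A$ and $j<J$. Let $Y$ have rows $I(\mu_j)\setminus I(\mu_{j+1})$ and at most $m^{c_0}$ columns. Suppose its entries are independent Gaussians with unit variance and arbitrary means. With probability at least $1-e^{-\sqrt m}$, either $\|Y\|>T^A$, or every vector polynomial $q$ of degree at most $d\ell$ satisfies

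$$\sup_{[0,\mu_j]}|q|\le8\|Y\star q\|.$$

On the much shorter interval $[0,\mu_{j+1}]$, such a polynomial is close to a Taylor polynomial of bounded degree.

**The probes.** After this truncation, the final state of a window involves only $O(\bar M)$ linear combinations of its noise columns. But the controller selects these combinations after inspecting all the columns. The next lemma lets it almost always make the selection first, and then generate only the selected columns.

**Lemma 3 (lazy sampling, Appendix C).** Fix $d$. Let $I=I(\mu_j)$ with $j\le J$, let $Z\in\mathbb R^{I\times\bar M}$, and let $N\le W\le m^{c_0}$. Consider the following experiment.

- Draw a standard Gaussian $X\in\mathbb R^{I\times W}$.
- A randomized rule sees only $\mathfrak m_d([Z,X])$. It outputs an arbitrary record $\mathsf r$ and an orthogonal $W\times W$ matrix $O$ from a countable set.
- The result is $\mathsf r$ together with the first $N$ columns of $XO$.

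A controller can reproduce this result within total variation $o(T^{-2})$, uniformly in $Z$ and in the rule, as follows.

- It tosses an independent coin with heads probability $\delta=m^{-1/4}$.
- It draws $N$ probes on tails and $W\lceil\log^2T\rceil$ probes on heads.
- It sees the joint moments $\mathfrak m_{6d}$ of $Z$ and the probes. It outputs a record and a polynomial of degree at most $d$ applied to $Z$ and the probes.

The expensive branch cannot simply be dropped, since $\delta$ may be much larger than $1/T$. It is rare enough, however, that no $h$ consecutive nested windows all use it. This keeps the number of probes below $m^{c_0}$ at every scale.

## 6 Discussion

With exact gradients, adaptive coefficients let a few vectors do the work of many. Theorem 1 shows that even polynomially small sampling noise removes this advantage. Step-size rules, restarts, limited-memory quasi-Newton updates and learned scalar controllers cannot take the exponent past $2\zeta$ with subpolynomial memory.

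Our bounds do not match in the power of $M$, and we conjecture that (2) holds with $C_0=1$. The matching algorithm of Proposition 1 uses polynomial batches, so at fixed batch size we prove only the lower bound. Finally, the proof uses Gaussian inputs and does not address coordinatewise algorithms.

## Appendix A. Related work

**Stochastic acceleration.** Ferbach et al. (2025) derive improved exponents for scheduled momentum in a continuous-time model. Yarotsky (2025) approaches the acceleration factor $\min(2,\nu,2/(\zeta+1/\nu))$ with stationary infinite memory. The closest work on vector memory is Wan & Fang (2026). They combine momentum with a rank-$M$ preconditioner and obtain the optimization term $T^{-\zeta(2-1/\nu)}M^{-\zeta(\nu-1)^2/\nu}$, up to logarithms. Their lower bound concerns momentum methods with a fixed preconditioner and nonincreasing step sizes. Theorem 1 places no restriction on the coefficient rule.

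**Oracle lower bounds.** Lower bounds for adaptive matrix-vector queries require the dimension to exceed the number of queries (Simchowitz, 2018; Chewi et al., 2023; Shamir, 2026). In our setting the number of relevant modes can be an arbitrarily small power of $T$. Sharan et al. (2019) and Blanchard (2024) measure memory in bits. That model is incomparable with ours, which allows unlimited exact scalars but restricts operations on vectors. Nested time windows also appear in Blanchard's argument.

**Finite precision.** Greenbaum (1989) relates perturbed CG to exact CG on a spectrum spread over tiny intervals. Musco et al. (2018) show that polynomials small on such intervals can require degree polynomial in the condition number. These results suggested that the CG gain is fragile, but they do not bound general adaptive algorithms.

**Probabilistic tools.** Lemma 3 builds on the approximate Gaussianity of Wishart matrices with many degrees of freedom (Bubeck et al., 2016). Splitting a law into a simple part and a remainder is a classical device (Nummelin, 1978). What we add is an implementation of both parts using only polynomials and moments, with few probes in the simple part.

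## Appendix B. Spectral estimates

Let $\mathcal O_\mu=\{k:\mu/2<\lambda_k\le\mu\}$ and $n_\mu=|\mathcal O_\mu|\asymp\mu^{-1/\nu}$. Write $\|\mathbf v\|_\mu$ for the norm of $\mathbf v$ restricted to $\mathcal O_\mu$, and put $|p|_\mu=\sup_{[0,\mu]}|p|$. For polynomials of bounded degree and small $\mu$,

$$\sum_{k\in\mathcal O_\mu}p(\lambda_k)^2\asymp n_\mu|p|_\mu^2,\qquad\sum_{k\in\mathcal O_\mu}f_k^2\,p(\lambda_k)^2\asymp\mu^\zeta|p|_\mu^2.\tag{5}$$

Indeed, by (1), both measures converge weakly after rescaling to measures with positive densities on $[1/2,1]$. Equivalence of norms in finite dimension then gives (5).

**Lemma 4.** Let $\mu\to0$.

1. Fix $d$ and $s\in\{1/2,1\}$, and let $G$ be standard Gaussian with $o(\sqrt{n_\mu})$ columns. With probability $1-o(1)$, all scalar polynomials $p$ and vector polynomials $q$ of degree at most $d$ satisfy
$$\|p(\mathbf H)\mathbf f+\mathbf H^s(G\star q)\|_\mu^2\asymp\mu^\zeta|p|_\mu^2+\mu^{2s-1/\nu}|q|_\mu^2.$$
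2. With probability at least $1-2n/n_\mu$, every $\mathbf w$ in the span of $n$ independent samples satisfies $\|\mathbf H^{1/2}\Delta\mathbf w\|_\mu^2\ge\|\mathbf f\|_\mu^2/8$.

*Proof.* 1. The left side is a quadratic form in $(p,q)$, and by (5) its expectation has the stated order. Choose a basis orthonormal for the expected form, separately for $p$ and for each coordinate of $q$. By (5), each basis polynomial of the latter kind satisfies $\max_{k\in\mathcal O_\mu}\lambda_k^{2s}|q(\lambda_k)|^2=O(1/n_\mu)$. So every matrix entry of the random form has variance $O(1/n_\mu)$. There are $o(n_\mu)$ entries, so the matrix tends to the identity in Frobenius norm, in probability.

2. On $\mathcal O_\mu$ we have $\mathbf H^{1/2}\Delta\mathbf w=\mathbf H(\Omega\alpha-\mathbf H^{-1}\mathbf f)$ for some $\alpha$, where $\Omega$ is standard Gaussian with $n$ columns. Its range captures on average a fraction at most $n/n_\mu$ of $\|\mathbf H^{-1}\mathbf f\|_\mu^2$. This fraction therefore exceeds $1/2$ with probability at most $2n/n_\mu$. Otherwise the claim follows from $\mu/2<\lambda_k\le\mu$. ∎

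We also use Markov's polynomial inequality: $|q'|_\mu\le2n^2|q|_\mu/\mu$ when $\deg q\le n$. It extends to vector polynomials by taking inner products with unit vectors.

**Proof of Lemma 2.** For $x\le\mu_0$, the number of eigenvalues above $x$ is $(\Lambda/x)^{1/\nu}(1+O(m^{-\gamma}))$. Since $R\le m^{\gamma/4}$, the interval $((1-1/R)x,x]$ contains at least $cm/R$ eigenvalues.

Fix $q$ with $|q|_{\mu_j}=1$. Choose $x\in[2\mu_j/R,\mu_j]$ within $2\mu_j/R$ of a maximizer of $|q|$. The corresponding interval lies in $(\mu_{j+1},\mu_j]$. On it, Markov's inequality gives $|q|\ge1-6(d\ell)^2/R\ge1/2$.

Thus $Y\star q$ has at least $cm/R$ independent Gaussian entries with variance at least $1/4$. Each lies in $[-1/4,1/4]$ with probability at most $1/2$, whatever its mean. Hence

$$\mathbb P(\|Y\star q\|\le1/4)\le2^{-cm/R}\le2^{-cm^{3/4}}.$$

The unit sphere of the norm $|\cdot|_{\mu_j}$ has a $T^{-A}/8$-net of size $\exp(O(m^{c_0}\ell\log T))\le e^{\sqrt m}$, as $c_0\le1/10$. A union bound and the inequality $\|Y\star(q-\tilde q)\|\le\|Y\|\,|q-\tilde q|_{\mu_j}$ finish the proof. ∎

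## Appendix C. Proof of Lemma 3

Put $\tau=m^{2c_0}$. We write $\mathrm{err}$ for a quantity of norm at most $C\tau^{C'}m^{-1/2}$, where $C$ may depend on $d$ but $C'$ is absolute. Choose $c_0\le1/10$ so small that all such quantities below are $o(m^{-1/4})$. Call a probability *negligible* if it decays faster than every power of $T$. Let $\varphi$ denote the standard Gaussian density on any Euclidean space.

**Coordinates for the moments.** Let the columns of $\Psi$ be an orthonormal basis of the span of $Z,\mathbf HZ,\dots,\mathbf H^dZ$. From $\mathfrak m_{2d}(Z)$, the controller can express $\Psi$ as a polynomial of degree at most $d$ applied to $Z$.

Choose a basis $\pi_0,\dots,\pi_d$ of the polynomials in $\mathbf H$ of degree at most $d$, normalized by $\operatorname{Tr}(\pi_a\pi_b)=2\cdot\mathbf 1_{a=b}$. Traces are taken over $I$. By (5), $\|\pi_a\|_{\rm op}\le Cm^{-1/2}$. A product $p$ of $i\ge1$ such matrices therefore satisfies

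$$\|p\|_{\rm op}\le Cm^{-i/2},\qquad\|p\|\le Cm^{-(i-1)/2}.\tag{6}$$

Define

$$F(X)=\Big(\Psi^TX,\ \big(\tfrac12[X^T\pi_aX-(\operatorname{Tr}\pi_a)\mathrm{Id}]\big)_{a=0}^d\Big).$$

This takes values in a Euclidean space $E$ of dimension $O(\tau)$, whose elements consist of one rectangular matrix and $d+1$ symmetric matrices. Given the moments of $Z$, the value $y=F(X)$ determines $\mathfrak m_d([Z,X])$. We may thus regard the rule as a probability kernel $\mathsf K(O,d\mathsf r\mid y)$, extended measurably to all of $E$. Moreover, $F(XO)=y^O$, where $y\mapsto y^O$ is a linear isometry of $E$.

**Typical matrices.** Call $X$ *$s$-typical* if, for all products $p$ of $i\le3$ of the $\pi_a$,

$$\|\Psi^TpX\|\le sm^{-i/2}\qquad(i\ge0),$$

$$\|pX\|\le sm^{-(i-1)/2},\qquad\|X^TpX-(\operatorname{Tr}p)\mathrm{Id}\|\le sm^{-(i-1)/2}\qquad(i\ge1).$$

This property is determined by $\mathfrak m_{6d}([Z,X])$, is invariant under $X\mapsto XO$, and implies $|F(X)|\le Cs$.

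A standard Gaussian $X$ is $\tau$-typical except with negligible probability. To see this, divide by the displayed powers of $m$. Each matrix entry in the first and third conditions, and each squared column norm in the second, is then a Gaussian polynomial of degree at most two with second moment $O(1)$, by (6). It exceeds $cm^{c_0}$ with probability at most $\exp(-c'm^{c_0})$, and there are $O(m^{2c_0})$ of these quantities.

Expanding the three expressions and using (6) also gives

$$X\text{ is }\tau\text{-typical and }\|X'-X\|\le\tau^3\quad\Longrightarrow\quad X'\text{ is }\tau^5\text{-typical}.\tag{7}$$

**A triangular map that shifts the moments.** For $\theta=(\theta_*,\theta_0,\dots,\theta_d)\in E$, let $\hat\theta_a$ be the upper triangular matrix with $\hat\theta_a+\hat\theta_a^T=\theta_a$. Put

$$\Phi_\theta X=X+S,\qquad S=\Psi\theta_*+\mathcal A_\theta X,\qquad\mathcal A_\theta X=\sum_a\pi_aX\hat\theta_a.$$

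Suppose that $X$ is $\tau^5$-typical and $|\theta|\le\tau^6$. Then $\|\mathcal A_\theta\|_{\rm op}=\mathrm{err}$, so the affine map $\Phi_\theta$ is invertible. Typicality and (6) give

$$X^T\pi_a\pi_bX=2\cdot\mathbf 1_{a=b}\,\mathrm{Id}+\mathrm{err}.$$

They also show that $\Psi^T\pi_a\Psi$, $\Psi^T\pi_aX$, $\Psi^T\pi_a\pi_bX$ and $X^T\pi_a\pi_b\pi_cX$ are all $\mathrm{err}$. Substituting $X+S$ in $F$ yields

$$F(\Phi_\theta X)=F(X)+\theta+\rho(\theta),\qquad\rho=\mathrm{err},\quad\nabla_\theta\rho=\mathrm{err},\tag{8}$$

where $\rho$ is a quadratic polynomial in $\theta$.

Next we compute the change in Gaussian density. We have

$$\begin{aligned}
\langle X,S\rangle&=\langle F(X),\theta\rangle+\operatorname{Tr}\mathcal A_\theta,\\
\|S\|^2&=\|\theta_*\|^2+2\sum_a\|\hat\theta_a\|^2+\mathrm{err},\\
\log\det(\mathrm{Id}+\mathcal A_\theta)&=\operatorname{Tr}\mathcal A_\theta-\sum_a\operatorname{Tr}\hat\theta_a^2+\mathrm{err}.
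\end{aligned}$$

The last remainder is $O(\|\mathcal A_\theta\|_{\rm op}\|\mathcal A_\theta\|^2)$. Since $\|\hat\theta_a\|^2+\operatorname{Tr}\hat\theta_a^2=\frac12\|\theta_a\|^2$, we obtain

$$\frac{\varphi(\Phi_\theta X)\det(\mathrm{Id}+\mathcal A_\theta)}{\varphi(X)}=\frac{\varphi(F(X)+\theta)}{\varphi(F(X))}\,e^{\mathrm{err}}.\tag{9}$$

Let $\mathcal G$ be the set of pairs $(X',y)$ such that $X'$ is $\tau^5$-typical and $|y|\le\tau^2$. For such a pair, (8) and the contraction principle show that

$$F(\Phi_\theta X')=y\tag{10}$$

has exactly one solution with $|\theta|\le\tau^6$. Using this solution, define

$$\omega(X',y)=\frac{\varphi(\Phi_\theta X')\det(\mathrm{Id}+\mathcal A_\theta)}{\varphi(X')}\cdot\frac{\varphi(y-\theta)}{\varphi(y)\det(\mathrm{Id}+\nabla_\theta\rho)}.$$

Put $\omega=1$ outside $\mathcal G$. Equations (8) and (9) give $\omega=e^{\mathrm{err}}$, so

$$|\omega-1|\le\delta/2.\tag{11}$$

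Both $\theta$ and $\omega$ can be computed from $y$, the spectrum and $\mathfrak m_{6d}([Z,X'])$.

**Changing the order of sampling.** Extend the original experiment by drawing $\theta\sim\mathcal N(y^O,\mathrm{Id})$ and setting $X'=\Phi_\theta^{-1}(XO)$. Let $\mathsf P$ be the law of $(y,O,\mathsf r,X')$.

Except with negligible probability, $XO$ is $\tau$-typical and $|y|,|\theta|\le C\tau$. This holds however $O$ was chosen, because typicality is rotation invariant. On that event,

$$\|X'-XO\|\le2\|\Phi_\theta(XO)-XO\|\le\tau^3.$$

So $(X',y^O)\in\mathcal G$ by (7), and $\theta$ is the solution of (10) with right side $y^O$.

For a fixed $O$, the pair $(XO,\theta)$ has density $\varphi(XO)\,\varphi(F(XO)-\theta)$. Change variables first from $XO$ to $X'$, and then from $\theta$ to $y^O$. On the event $\{(X',y^O)\in\mathcal G,\ |\theta|\le\tau^6\}$, the resulting density is $\omega(X',y^O)\varphi(X')\varphi(y)$.

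Now multiply by $\mathsf K(O,d\mathsf r\mid y)$ and sum over the countably many $O$. Define

$$\mathsf Q=\varphi(y)\,dy\ \mathsf K(O,d\mathsf r\mid y)\ \varphi(X')\,dX'.$$

Under $\mathsf Q$, too, we have $(X',y^O)\in\mathcal G$ except with negligible probability. Hence $\mathsf P$ differs negligibly in total variation from

$$\omega\mathsf Q=(1-\delta)\mathsf Q+(\omega-1+\delta)\mathsf Q,\qquad\omega=\omega(X',y^O).\tag{12}$$

In particular, the second term has mass $\delta$ up to a negligible error.

**The simulation.** On tails, the controller implements $\mathsf Q$. It draws $y$, $O$ and $\mathsf r$ in scalar memory, and draws only the first $N$ columns of $X'$.

Because the $\hat\theta_a$ are upper triangular, the first $N$ columns of $\Phi_\theta X'$ depend only on these probes and on the corresponding leading blocks of $\theta$. The leading blocks of (10) therefore form a closed system. On $\mathcal G$, the same contraction argument gives this system a unique solution of norm at most $\tau^6$, which must agree with the full solution. The controller solves it and outputs $\mathsf r$ and the first $N$ columns of $\Phi_\theta X'$.

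On heads, the controller draws $\lceil\log^2T\rceil$ independent complete samples from $\mathsf Q$. It accepts each with probability $2(\omega-1+\delta)/(3\delta)$, which lies in $[1/3,1]$ by (11), and uses the first accepted sample. This implements the normalized second term of (12), with negligible failure probability. In all exceptional cases the output is arbitrary. ∎

## Appendix D. Proof of Theorem 2

Suppose we have a machine of constant degree $d$ on $I(\mu_j)$ whose run is bounded with probability $1-o(1)$. Group its rounds into windows of length $\ell$, allowing a shorter last window. Assume for now that $\sum_t(N_t+\bar M)\le m^{c_0}$ in each window. We construct the next machine and verify this assumption at the end. Call the rows $I(\mu_{j+1})$ *low* and the other rows *high*.

**Truncating a window.** Number the rounds of a window $1,\dots,\ell$, with initial state $Z_0$, and put

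$$Y=[Z_0,X_1,\Xi_1,\dots,\Xi_{\ell-1},X_\ell].$$

Composing (3) gives $Z_t=Y\star K_t+\Xi_t$. Here $K_t$ has degree at most $d\ell$ and is determined by $P_1,\dots,P_t$.

Condition on the history before the noise was added to $Z_0$. The high rows of $Y$ then satisfy the hypothesis of Lemma 2. The same applies to each $[Z_{t-1},X_t]$. That lemma is uniform over polynomials, so it covers adaptive choices. Thus, with probability $1-o(1)$, every $K_t$ and $P_t$ in the run is bounded on $[0,\mu_j]$ by a fixed power of $T$.

Let $\tilde K_t$ be the Taylor polynomial of $K_t$ at zero of constant degree $d_1$. Round its nonzero coefficients to rationals, changing it by at most $e^{-T}$ on $[0,\mu_j]$. Repeated use of Markov's inequality gives

$$|K_t-\tilde K_t|_{\mu_{j+1}}\le(2d^2\ell^{-\beta})^{d_1+1}|K_t|_{\mu_j}+e^{-T}.\tag{13}$$

Define a modified process with the same controller. Its high rows follow (3), while its low rows follow $Z_t=Y\star\tilde K_t+\Xi_t$, with $Y$ formed from its own noise. On the low rows, the conditional mean of its next state differs from that prescribed by (3) by

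$$Y\star(\tilde K_t-K_t)-[\,Y\star(\tilde K_{t-1}-K_{t-1}),\,0\,]\star P_t.\tag{14}$$

The second term is absent when $t=1$.

Choose $d_1$ so large that (13) bounds the norm of (14) by $T^{-2}$ whenever $Y$, $K_t$ and $P_t$ obey their polynomial bounds. Two Gaussians with identity covariance and means this close are within total variation $T^{-2}$. Couple the two processes maximally in each round, with the same probes and controller randomness. As long as their states agree, they choose the same polynomials. Their states therefore agree throughout the run with probability $1-o(1)$.

**Replacing the window by one round.** The new controller keeps the old controller and all high rows in scalar memory, and generates the noise of those rows itself. Write the low rows of $Y$ as $[Z_0,X]$. The matrix $X$ is standard Gaussian and independent of the past, with $W\le m^{c_0}$ columns.

All decisions in a modified window depend on the low rows only through $\mathfrak m_{d+2d_1}([Z_0,X])$. Consider the blocks of the coefficients of $\tilde K_\ell$ that multiply $X$. Their columns span a subspace of dimension at most

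$$N=\min\big(W,(d_1+1)\bar M\big).$$

Choose an orthogonal $O$ whose first $N$ columns span a space containing this subspace. Since the coefficients are rational, countably many choices of $O$ suffice.

The final low state, before $\Xi_\ell$ is added, is a polynomial of degree at most $d_1$ applied to $Z_0$ and the first $N$ columns of $XO$. Apply Lemma 3, taking as the record the entire updated scalar memory, including $\tilde K_\ell$ and $O$. This reproduces the window by one round of degree $6(d+2d_1)$, whose additive noise is $\Xi_\ell$. The total variation errors sum to $o(1)$.

With probability $1-o(1)$, the new states are thus restrictions of the old states at the ends of the windows. In particular, the new run is bounded. Since $J$ is constant, the degrees at all levels are at most a constant $d_*$.

**Counting probes.** The nested windows form a tree of height $J$. Toss all the coins of Lemma 3 in advance, and mark the nodes that receive heads. A chain of $h$ consecutive marked nodes is determined by its lowest node. Such a chain exists with probability at most $JT\delta^h\le J/T$.

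A leaf or an unmarked node uses at most $d_*\bar M$ probes. A marked node uses at most $\ell\lceil\log^2T\rceil(N'+\bar M)$, where $N'$ is the largest number used by a child. If there is no chain of length $h$, every node uses at most

$$N_{\max}=d_*\bar M\big(2\ell\lceil\log^2T\rceil\big)^h$$

probes. By the choice of $J$, for large $T$,

$$\ell(N_{\max}+2\bar M)\le\bar MT^{\beta c_0}=m^{c_0}.$$

This verifies the assumption at every level with probability $1-o(1)$. At each level the assumption depends only on the marks of earlier levels, so the new coins remain independent.

After $J$ steps we have a one-round machine on $I(\mu_J)\supseteq I(\mu_*)$. Its output is $[z+\Xi_0,X_1]\star P_1+\Xi_1$. Take $G=[\Xi_0,X_1,\Xi_1]$, padded with independent Gaussian columns. ∎

## Appendix E. Proofs of Lemma 1, Theorem 1 and the corollaries

### E.1 Proof of Lemma 1

Let $I=I(\mu_0)$. The controller simulates all coordinates outside $I$ in scalar memory. Below, all vectors are restricted to $I$.

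**Simulation without additive noise.** Let $U$ be an orthonormal basis of the span of $\mathbf w_*$ and the stored vectors. The controller keeps their coefficients in this basis. The machine stores $\sigma^{-1}\hat Z$, padded with zero columns, where $\hat Z=\mathbf H^{-1/2}U$ and $\sigma$ is a negative power of $T$ chosen below. Initially $U$ is the normalized $\mathbf w_*$, which gives the stated form of $z$.

Write $\mathbf x_i=\mathbf H^{1/2}\xi_i$, and let $\Pi$ be the orthogonal projector onto the columns of $\mathbf H\hat Z$. Labels and predictions depend on $\xi_i$ only through $\Pi\xi_i$. The controller knows $\hat Z^T\mathbf H^2\hat Z$, so it can sample the coefficients of these projections and then obtain $r$ from the algorithm.

Conditionally on this information, $\sum_ir_i(\mathrm{Id}-\Pi)\xi_i$ has the law of $|r|(\mathrm{Id}-\Pi)X$ for a single probe $X$. Hence $\mathbf H^{-1/2}\mathbf g$ can be generated as $|r|X+\mathbf H\hat Z\alpha$, with $\alpha$ known to the controller. Moments of order at most 3 determine $\|\mathbf g\|^2$ and the coefficients of the next orthonormal basis $U^+$. This reproduces one step exactly.

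**Adding the noise.** Because of $\Xi_t$, the active columns actually represent $U^++\sigma\mathbf H^{1/2}\Xi_t$. The controller orthonormalizes them symmetrically and uses the result $\tilde U$ in place of $U^+$. It treats the initial state in the same way.

With probability $1-o(1)$, we have $\|\tilde U-U^+\|\le\sigma\operatorname{poly}(T)$ in every round. Here and below the polynomial does not depend on $\sigma$. Two nearby orthonormal frames differ by a nearby orthogonal map, so $\tilde U=O_tU^+$ with $\|O_t-\mathrm{Id}\|\le\sigma\operatorname{poly}(T)$. The products $\bar O_t=O_t\cdots O_0$ satisfy a bound of the same form.

Rotate the state at time $t$ back by $\bar O_t^{-1}$. This preserves every observed inner product and returns the representative of $\mathbf w_*$ to its true value. We obtain a run of the original algorithm in which the next samples have conditional covariance $\bar O_t^T\mathbf H\bar O_t$ on $I$.

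The numbers $|I|$, $1/\underline\mu$ and $|B|$ are polynomial in $T$. Each batch is therefore within total variation $\sigma\operatorname{poly}(T)$ of a true batch. For a sufficiently small power $\sigma$, the two runs can be coupled with probability $1-o(1)$.

On this event the machine is bounded, and $\bar O_T\Delta\mathbf w_T=\mathbf H^{1/2}Z_Ts$ for some $s$. Consequently

$$\|\mathbf HZ_Ts-\mathbf e\|\le\sigma\operatorname{poly}(T)\|\mathbf e\|\le\underline\mu\|\mathbf e\|.\qquad∎$$

### E.2 Proof of Theorem 1

Choose $\beta\in(0,1)$ with $\beta(1+\nu)<\varepsilon$, and use (4) with $\bar M=M+2$. Choose $\underline\mu$ to be a negative power of $T$ so small that $\mu'=2\underline\mu\le\mu_*$ and $T|B|=o(n_{\mu'})$. We may assume $L(\mathbf w_T)\le1$, since otherwise (2) holds.

By Lemma 1 and Theorem 2, with probability $1-o(1)$ there is a vector $\mathbf v$ such that $\|\mathbf v-\mathbf e\|\le\mu'$ and

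$$\mathbf v=p(\mathbf H)\mathbf f+\mathbf H(G\star q)\quad\text{on }I(\mu_*),$$

where $p$ and $q$ have degree at most $d_*$.

The iterate $\mathbf w_T$ lies in the span of $T|B|$ samples. Lemma 4(2) therefore gives $\|\mathbf e\|_{\mu'}^2\ge c(\mu')^\zeta$. Since $\zeta<2$, the same bound holds for $\mathbf v$ with a smaller constant.

Apply Lemma 4(1) at both $\mu_*$ and $\mu'$. Its hypothesis holds because $n_{\mu_*},n_{\mu'}\ge cm$. Using $2-1/\nu-\zeta\ge0$, we obtain

$$\begin{aligned}
\mu_*^{-\zeta}\|\mathbf v\|_{\mu_*}^2&\gtrsim|p|_{\mu_*}^2+\mu_*^{2-1/\nu-\zeta}|q|_{\mu_*}^2\\
&\ge|p|_{\mu'}^2+(\mu')^{2-1/\nu-\zeta}|q|_{\mu'}^2\\
&\gtrsim(\mu')^{-\zeta}\|\mathbf v\|_{\mu'}^2\gtrsim1.
\end{aligned}$$

Again $\|\mathbf v-\mathbf e\|=o(\mu_*^{\zeta/2})$, so

$$L(\mathbf w_T)\ge\tfrac12\|\mathbf e\|_{\mu_*}^2\gtrsim\mu_*^\zeta\gtrsim\big(M^{C_0\nu}T^{2+\beta+\beta\nu}\big)^{-\zeta}.$$

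The slack in the choice of $\beta$ absorbs the constants. ∎

### E.3 Proofs of the corollaries

*Corollary 1.* Theorem 1 bounds the exponent by $2\zeta$. Lemma 4(2) with $\mu=(T\log T)^{-\nu}$ gives $L(\mathbf w_T)\gtrsim(T\log T)^{-\nu\zeta}$ with probability $1-o(1)$. ∎

*Corollary 2.* Multiply the stored vectors by $T^A$, and let the controller simulate the modes above $\mu_0$. This gives a machine of degree 2 without probes, with $\underline\mu=T^{-A}$, whose run is bounded with probability $1-o(1)$. For small $\beta$, Theorem 2 applies. It shows that every $\mathbf w$ in the final span satisfies

$$\mathbf H^{1/2}\Delta\mathbf w=(\mathbf Hp(\mathbf H)-1)\mathbf f+\mathbf H^{1/2}(G\star q)\quad\text{on }I(\mu_*),$$

with $p,q$ of bounded degree. The polynomial $\lambda p(\lambda)-1$ equals $-1$ at zero. Lemma 4(1) therefore gives $L(\mathbf w)\gtrsim\mu_*^\zeta$, which proves the claim for sufficiently small $\beta$. ∎

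## Appendix F. Proof of Proposition 1

We combine deflation (Nicolaides, 1987) with a randomized range finder. Order the eigenvalues decreasingly and put $k=\lfloor M/4\rfloor$. Use $2k$ steps to store an orthonormal basis of the span $V$ of $2k$ samples. Let $\Pi$ be the projector onto $V$.

Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $k$, gives

$$\mathbb E\|(\mathrm{Id}-\Pi)\mathbf H^{1/2}\|_{\rm op}\le C\Big(\lambda_{k+1}+\frac1k\sum_{i>k}\lambda_i\Big)^{1/2}.$$

The bound is dimension-free and extends to trace-class $\mathbf H$ by truncation. With probability at least $0.95$, the compression of $\mathbf H$ to $V^\perp$ thus has norm at most $\Lambda_1=O(M^{-\nu})$.

Put $\mu=C_1\Lambda_1T^{-2}\log^2T$ and $\mathbf w_\mu=(\mathbf H+\mu)^{-1}\mathbf H\mathbf w_*$. Since $\zeta<2$, summing (1) over dyadic intervals gives

$$L(\mathbf w_\mu)=\frac12\sum_i\frac{\mu^2f_i^2}{(\lambda_i+\mu)^2}=O(\mu^\zeta).$$

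**Exact products.** Suppose first that products with $\mathbf H$ are exact. Then $2k$ products give the $V$-block of $\mathbf H+\mu$, which is kept in scalar memory. Eliminating this block leaves a Schur complement with spectrum in $[\mu,\Lambda_1+\mu]$. Applying it takes two products and a bounded number of extra vectors.

Run HB on this system with the optimal constant parameters. Its $n$-step iteration operator has norm $O(n)\exp(-cn\sqrt{\mu/\Lambda_1})$. If $C_1$ is large, $\lfloor T/4\rfloor$ iterations followed by back substitution give $\mathbf w_\mu$ within distance $\mu$. For large $C$ this uses at most $T$ products and $M$ auxiliary vectors.

**Sampled products.** A step with $r_i=\langle\mathbf x_i,\mathbf v\rangle/|B|$ returns $\mathbf H\mathbf v$ with mean squared error $O(\|\mathbf v\|^2/|B|)$. Using the labels in the same way returns $\mathbf H\mathbf w_*$ with mean squared error $O(1/|B|)$. By Chebyshev's inequality, all relative errors are at most $T|B|^{-1/2}$ with probability $1-o(1)$.

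The inverted block is at least $\mu\,\mathrm{Id}$, and the norms of the first $T$ powers of the HB operator sum to $O(T^2)$. Induction over the iterations then shows that the output changes by at most $|B|^{-1/2}\operatorname{poly}(T)$. For large $A$ this is at most $\mu$. Hence $L(\mathbf w_T)=O(\mu^\zeta)$ with probability at least $0.9$. ∎
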